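# Asymptotic Robustness of Homogeneous Platoons Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar, Roozbehani and Dahleh call a large network robust if it is stable at every size and its energy grows at most polynomially. They showed that distance to instability governs this growth in undirected networks but not in directed ones. We prove that no computable criterion can replace it, even on a line of identical linear systems with nearest-neighbor coupling. The setting is discrete time, with signed rational weights and a fixed but large number of states per vehicle. No algorithm separates platoons that are stable at every length $n$, with energy $O(n^{2+\varepsilon})$, from platoons that are unstable at infinitely many lengths. Among robust platoons of arbitrary state dimension, the growth exponent cannot be approximated within any constant factor. Robustness becomes decidable if the platoon is undirected or is promised to keep a fixed distance to instability. On square grids it is undecidable even with spectral radius zero.

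## I. Introduction

A platoon controller is designed once and then installed on any number of vehicles. Its quality is therefore a property of an infinite sequence of networks. Known results show that the sequence can behave much worse than its first few members. Noise accumulates in long formations [2], [3], asymmetric coupling can amplify disturbances exponentially [4], and some consensus protocols lose stability beyond a critical size [5].

Sarkar et al. [1] gave a common framework for such effects, based on the growth of the network Gramian. For undirected networks, the spectral radius determines whether this growth is polynomial. For directed networks it does not: they exhibit a platoon with exponential energy and a fixed distance to instability. This leaves open whether a more elaborate test could characterize robustness in the directed case. The most promising class is that of homogeneous platoons. Their matrices are block Toeplitz, and there is a developed asymptotic theory of their determinants [6] and condition numbers [7].

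We show that no such test exists for this class. One vehicle model and one coupling rule can make stability at all lengths equivalent to the unsolvability of a given Diophantine equation. A variant keeps the platoon robust and hides the equation in the growth exponent of its energy. Both results also hold for single integrators with periodic, signed, bounded-range relative feedback. We then identify restrictions that restore decidability.

Undecidability of stability questions is known for switched linear systems [8] and polynomial vector fields [9]. The closest analogue we know is the undecidability of the spectral gap of translation-invariant quantum chains [10]. There the state space grows exponentially with the length and can hold the tape of a Turing machine. A platoon has only $O(n)$ states and is linear and time-invariant, so a different mechanism is needed.

Our mechanism is the frequency response. At frequency $\theta$, a round trip through the platoon evaluates a linear recurrence whose coefficients are polynomials in $\sin^2(\theta/2)$. For recurrences with one real parameter, point-to-point reachability is decidable [11]. For recurrences over polynomials in several variables, positivity of all coefficients is undecidable [12]. We need a pointwise inequality in a single parameter, which neither result covers. Using oscillating functions to enforce integrality is Richardson's idea [13], and Laczkovich [14] removed the constant $\pi$ from that argument. Their one-variable constructions nest sines, which a recurrence cannot do. We instead read the unknown integers from the digits of $n/2\pi$, in a base selected by the frequency.

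Sections II and III fix notation and definitions. Section IV gives the main results and the two constructions behind them. Section V examines the role of distance to instability, and Section VI concludes. Proofs are collected in the appendix.

## II. Mathematical Notation

**Matrices:** $\rho(A)$ is the spectral radius, $\|A\|$ the spectral norm and $\|A\|_F$ the Frobenius norm. A matrix is stable if $\rho(A)<1$. The all-ones vector is $\mathbf 1$, and $\mathrm i=\sqrt{-1}$.

**Orders:** Constants in $O(\cdot)$ may depend on the platoon, but not on its length or on the frequency. We write $f\asymp g$ when $f=O(g)$ and $g=O(f)$.

**Diophantine equations:** Throughout, $p\in\mathbb Z[z_1,\dots,z_m]$ has degree at most $d$, where $m,d\ge1$. We call $p$ *solvable* if it has a zero in $\mathbb Z^m$.

## III. Preliminaries

**Definition 1.** A *homogeneous platoon* with $r$ states per vehicle is a triple $B_-,B_0,B_+$ of rational $r\times r$ matrices. At length $n$ its dynamics are

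$$x_i(k+1)=B_-x_{i-1}(k)+B_0x_i(k)+B_+x_{i+1}(k),\qquad 1\le i\le n,$$

with $x_0=x_{n+1}=0$. The resulting $rn\times rn$ network matrix is $A_n$. The platoon is *undirected* if every $A_n$ is symmetric.

The first and last vehicles use the same rule as all the others, and the rule does not depend on $n$.

**Definition 2** ([1]). For stable $A$, let $P=\sum_{k\ge0}(A^T)^kA^k$. The energy is $\mathcal H_2(A)=\operatorname{trace}P$, and the maximum disruption energy is $\mathcal M(A)=\|P\|\le \mathcal H_2(A)$. A sequence $A_n$ is *robust* if every $A_n$ is stable and $\mathcal H_2(A_n)$ is bounded by a polynomial in $n$.

We estimate both energies through the resolvent.

**Proposition 1.** *For stable $A$,*

$$\mathcal H_2(A)=\frac1{2\pi}\int_0^{2\pi}\|(I-e^{\mathrm i\theta}A)^{-1}\|_F^2\,d\theta,\qquad \max_{|w|=1}\|(I-wA)^{-1}\|\le2\mathcal M(A).$$

Two results from logic are used. By the Davis–Putnam–Robinson–Matiyasevich theorem [15], there are fixed $m,d$ for which no algorithm decides whether $p$ is solvable. By Tarski's theorem [16], first-order statements about the ordered field of real numbers are decidable.

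## IV. Robustness in Large Platoons

### A. Undirected and directed platoons

For undirected platoons, the characterization in [1] leads to a finite test. The following is essentially classical (see [17]) and is included for comparison. Put $B(\theta)=B_-e^{-\mathrm i\theta}+B_0+B_+e^{\mathrm i\theta}$.

**Proposition 2.** *An undirected homogeneous platoon is robust if and only if, for both signs, $I\pm B(\theta)$ is positive semidefinite for all $\theta$ and its determinant is not identically zero. This condition is decidable.*

Our main result rules out any such test for directed platoons. Fix a rational $\varepsilon\in(0,1)$.

**Theorem 1.** *From $p$ one can compute a homogeneous platoon with the following properties.*

- *If $p$ is not solvable, every $A_n$ is stable and $\mathcal H_2(A_n)=O(n^{2+\varepsilon})$.*
- *If $p$ is solvable, $\rho(A_n)>1$ for infinitely many $n$.*

*The number of states per vehicle depends only on $m,d,\varepsilon$.*

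The first alternative is mild. In [1], the directed line has energy of order $n^2$, and the best symmetric platoon controller has energy at least of that order.

**Corollary 1.** *There is an $r$ such that the following hold for homogeneous platoons with $r$ states per vehicle.*

1. *Robustness is undecidable, and so is stability at all lengths.*
2. *No computable function of $(B_-,B_0,B_+)$ bounds the first unstable length whenever one exists.*
3. *If ZFC is consistent, some platoon is stable at all lengths, with energy $O(n^{2+\varepsilon})$, although ZFC cannot prove that it is stable at all lengths.*

The framework of [1] also ranks robust networks by their growth rates. That ranking is not computable either.

**Theorem 2.** *From $p$ and an integer $D\ge1$ one can compute a robust homogeneous platoon with the following properties.*

- *If $p$ is not solvable, $\mathcal H_2(A_n)=O(n^{2+\varepsilon})$.*
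- *If $p$ is solvable, $\mathcal M(A_n)\ge n^D$ for infinitely many $n$.*

*The number of states per vehicle depends only on $m,d,\varepsilon,D$.*

Since $D$ is arbitrary, no algorithm approximates $\limsup_n\log\mathcal H_2(A_n)/\log n$ within a constant factor on all robust platoons.

Internal vehicle states can be traded for periodic gains. This gives the single-integrator model of [1], [3] with a larger sensing range.

**Corollary 2.** *Theorems 1 and 2 also hold for strings of $(r+1)n$ scalar vehicles*

$$x_i(k+1)-x_i(k)=\sum_{|j-i|\le2r+1}k_{ij}\,\big(x_j(k)-x_i(k)\big),$$

*where $x_j=0$ outside the string and the signed rational gains satisfy $k_{i+r+1,\,j+r+1}=k_{ij}$.*

### B. Diophantine equations as loop gains

We first describe a class of functions that a platoon can evaluate.

**Definition 3.** A sequence of polynomials $g_n(t)$, $n\ge1$, is *admissible* if

$$g_n(t)=\alpha(t)^TW(t)^n\beta(t),$$

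where the vectors $\alpha,\beta$ and the matrix $W$ have entries in $\mathbb Q[t]$, and $\|W(t)\|\le1$ on $[0,1]$.

Direct sums and Kronecker products show that admissible sequences form a ring containing $\mathbb Q[t]$. Suppose $\zeta\in\mathbb Q(\mathrm i)[t]$ has modulus at most one on $[0,1]$. Representing $\zeta$ by a real $2\times2$ matrix shows that $\operatorname{Re}\zeta^n$ and $\operatorname{Im}\zeta^n$ are admissible. Every admissible sequence has a computable bound on $[0,1]$ that is independent of $n$.

**Proposition 3.** *Let $E\ge2$ and $D\ge1$ be integers, and set*

$$\delta=1/E,\qquad \ell=4d(m+2),\qquad J=E\ell .$$

*From $p,E,D$ one can compute an admissible sequence $F_n$ and an integer $n_0$ such that:*

*(a) On $[0,1]$, $F_n\ge2^{-n}$ for all $n$, and $F_n\ge n^{-2D}$ for $n\ge n_0$.*

*(b) If $p$ is not solvable, $F_n\ge n^{-\delta}$ on $[0,1]$ for $n\ge n_0$.*

*(c) If $p$ is solvable, then for infinitely many $n$ there is an interval $U_n\subset[0,1]$ of length $4/n$ on which*

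$$F_n\le n^{-D},\qquad nt^J\ge1,\qquad (1-t^J)^n\ge10^{-3}.$$

*The size and degrees of the representation of $F_n$ are bounded in terms of $m,d,E,D$.*

The idea is to take $t\approx1/q$ and write $n/2\pi$ in base $q$, with leading digits $1,0,z_1,\dots,z_m$. The numbers $nt^j/2\pi$ are shifts of this expansion. When the digits are small compared with $q$, the relevant shifts are close to integers. The phases $e^{\mathrm int^j}$ detect this and determine the rounding errors. Subtracting the errors recovers the integers, and from them the digits, which are then substituted into $p$.

The second construction turns an admissible sequence into a loop gain. Put $t(w)=(2-w-w^{-1})/4$, so that $t(e^{\mathrm i\theta})=\sin^2(\theta/2)$.

**Proposition 4.** *From an admissible sequence $g_n$ one can compute a homogeneous platoon and an integer $h\ge1$ with the following properties. With $N=(h+1)(n+1)+1$, the function*

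$$L_n(w)=w^Ng_n(t(w))$$

*is a polynomial that vanishes at $0$, and:*

*(a) $I-wA_n$ is singular exactly when $L_n(w)=1$.*

*(b) If $|w|=1$ and $L_n(w)\ne1$, one entry of $(I-wA_n)^{-1}$ equals $1/(1-L_n(w))$, and every entry is $O(1/|1-L_n(w)|)$.*

*The number of states per vehicle depends only on bounds for the size and degrees of the representation of $g_n$.*

## V. The Role of Distance to Instability

For directed networks, distance to instability does not determine energy [1]. On a homogeneous platoon, however, a fixed distance does make robustness testable.

**Theorem 3.** *Suppose a homogeneous platoon satisfies $\sup_n\rho(A_n)<1$. Then either it is robust, or there is $c>0$ with $\mathcal M(A_n)\ge e^{cn}$ for infinitely many $n$. Given this promise, an algorithm decides which alternative holds.*

The proof combines trace asymptotics of Szegő–Widom type [6] with the transfer-matrix method. The algorithm does not need the value of the supremum.

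This conclusion fails in two dimensions. A *homogeneous grid* has identical subsystems indexed by $\{1,\dots,n\}^2$, with zero states outside. Each is coupled to itself and its four neighbors through five fixed rational matrices.

**Theorem 4.** *From $p$ one can compute a homogeneous grid with $\rho(A_n)=0$ for every $n$ and the following properties.*

- *If $p$ is not solvable, $\mathcal H_2(A_n)=O(n^4)$.*
- *If $p$ is solvable, $\mathcal M(A_n)\ge\exp(n^{1-\varepsilon})$ for infinitely many $n$.*

Undecidability on grids is less surprising than on lines, since finite automata on a grid can simulate counters [18]. We include Theorem 4 because it follows from the same loop gain and shows the limit of Theorem 3.

## VI. Conclusions

The characterization of undirected robustness in [1] has no algorithmic extension to directed networks, even to homogeneous platoons. For these platoons, either symmetry or a promised fixed distance to instability restores decidability.

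Our constructions use signed weights and many states per vehicle, and they establish bad behavior only along an infinite subsequence of lengths. We make no claim about small state dimensions, nonnegative weights or continuous time. One further case remains open: a platoon promised to be stable at every length, but with no uniform margin. Theorem 2 shows that its exponent cannot be approximated. It does not settle whether polynomial growth can be distinguished from superpolynomial growth.

## Appendix

### A. Proof of Proposition 1

The identity is Parseval's theorem. For the inequality, write $\|x\|_P^2=x^*Px$. Since $P=A^TPA+I$, for $|w|=1$ we have

$$\|x\|^2=\|x\|_P^2-\|wAx\|_P^2\le2\|x\|_P\,\|x-wAx\|_P\le2\mathcal M(A)\,\|x\|\,\|(I-wA)x\|.\qquad\blacksquare$$

### B. Proof of Proposition 2

With $\hat x(\theta)=\sum_jx_je^{-\mathrm ij\theta}$,

$$x^*(I\pm A_n)x=\frac1{2\pi}\int_0^{2\pi}\hat x^*(I\pm B)\hat x\,d\theta .$$

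Suppose every $A_n$ is stable. Density of trigonometric polynomials shows that $I\pm B$ is positive semidefinite. If its determinant vanished identically, it would have a nonzero trigonometric polynomial null vector. This contradicts positive definiteness of $I\pm A_n$ for large $n$.

Conversely, assume the stated conditions. The least eigenvalue of $I\pm B(\theta)$ is at least a positive constant times its determinant. The determinant is a nonzero trigonometric polynomial with zeros of order at most $2r$. Hence, for some $c>0$, the least eigenvalue exceeds $cn^{-2r}$ outside a set of measure $\pi/n$.

Since $\|\hat x(\theta)\|^2\le n\|x\|^2$, that set carries at most half of the squared norm of $\hat x$. Thus $1-\rho(A_n)\ge cn^{-2r}/2$, and $\mathcal H_2(A_n)\le rn/(1-\rho(A_n)^2)$ is polynomially bounded. Decidability follows from Tarski's theorem. ∎

### C. Proof of Proposition 3

Up to the end of the proof of (b), all constants and all thresholds for "large $n$" are computable from $p,E,D$ and are uniform in $t\in[0,1]$. We take $n_0$ to exceed these thresholds.

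**Construction.** Put $K=JD$ and $\nu=2KE(D+1)$, and define

$$\zeta(s)=(1-s^\nu)\sum_{k=0}^{\nu-1}\frac{(\mathrm is)^k}{k!}.$$

For $s\in[0,1]$ the sum is within $s^\nu$ of $e^{\mathrm is}$. Therefore $|\zeta(s)|\le(1-s^\nu)(1+s^\nu)\le1$ and $|\zeta(s)-e^{\mathrm is}|\le2s^\nu$.

For $0\le j\le m+3$, let

$$\varphi_j=nt^{J+1-j},\qquad Z_j=\zeta(t^{J+1-j})^n .$$

Since $J\ge8(m+2)$, all exponents $J+1-j$ are at least two. We have

$$|Z_j|\le1,\qquad|Z_j-e^{\mathrm i\varphi_j}|\le2nt^\nu .\tag{1}$$

Define

$$\begin{aligned}
G&=1000(1-t^J)^n-2-\operatorname{Im}Z_{m+3},\\
\Psi_j&=-\operatorname{Im}\sum_{k=1}^{\nu}\frac{(1-Z_j)^k}{k}&&(0\le j\le m+2),\\
Y_j&=t^{m+2-j}\Psi_0-t^{m+2}\Psi_j&&(1\le j\le m+2).
\end{aligned}$$

Next, define

$$\tilde p(c_1,\dots,c_{m+2})=c_1^{2d}\;p\!\left(\Big(\frac{c_1c_{j+2}-c_2c_{j+1}}{c_1^2}\Big)_{j=1}^m\right).$$

This is a homogeneous polynomial of degree $2d$ with integer coefficients. When $c_1=1$, it equals $p(z)$ with $z_j=c_{j+2}-c_2c_{j+1}$. Finally, set

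$$F_n=2^{-n}+t^{2K}+G^{2K}+\sum_{j=0}^{m+2}|1-Z_j|^{2K}+\tilde p(Y)^2 .\tag{2}$$

This is a polynomial with rational coefficients in $t$, $2^{-n}$, $(1-t^J)^n$ and the real and imaginary parts of the $Z_j$. It is therefore admissible. The size and degrees of its representation are bounded independently of the coefficients of $p$.

**Lemma 1.** *For large $n$ the following hold.*

*(i) If $|G|\le1/2$, then $5\le\varphi_1\le8$.*

*(ii) Suppose $5\le\varphi_1\le8$ and $|1-Z_j|^{2K}\le n^{-\delta}$ for $0\le j\le m+2$. Let $c_j$ be the integer nearest to $\varphi_j/2\pi$. Then $c_1=1$ and*

$$\tilde p(Y)=(2\pi)^{2d}\,t^{\ell/2}\,\tilde p(c)+O(n^{-D}).\tag{3}$$

*Proof.* (i) The hypothesis gives $0.0005\le(1-t^J)^n\le0.0035$, so

$$5.6\le-n\log(1-t^J)\le7.7 .$$

Now $t^J\le-\log(1-t^J)\le t^J/(1-t^J)$. Hence $\varphi_1\le7.7$, and then $\varphi_1\ge5.6(1-7.7/n)\ge5$.

(ii) The bounds on $\varphi_1$ give $c_1=1$ and $t=O(n^{-1/J})$. Since $\varphi_0=t\varphi_1$, we have $c_0=0$. Since $\nu/J\ge D+1$, the error in (1) is $O(n^{-D})$.

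Both $Z_j$ and $e^{\mathrm i\varphi_j}$ lie within $1/2$ of $1$, where the principal logarithm is $2$-Lipschitz. The sum defining $\Psi_j$ truncates the series of $\operatorname{Im}\log Z_j$, with error at most

$$|1-Z_j|^\nu\le n^{-\delta\nu/(2K)}=n^{-D-1}.$$

Consequently $\Psi_j=\varphi_j-2\pi c_j+O(n^{-D})$. Using $\varphi_0=t^j\varphi_j$ and $c_0=0$, we obtain

$$Y_j=2\pi t^{m+2}c_j+O(n^{-D}).$$

The $Y_j$ are admissible and hence bounded, and $\tilde p$ is Lipschitz on bounded sets. Homogeneity now gives (3), because $2d(m+2)=\ell/2$. ∎

**Proof of (a).** All terms in (2) are nonnegative, so $F_n\ge2^{-n}$. Let $n$ be large. If $|G|>1/2$, then $F_n\ge4^{-K}\ge n^{-2D}$. Otherwise Lemma 1(i) gives $F_n\ge(t^J)^{2D}\ge n^{-2D}$.

**Proof of (b).** Suppose $n$ is large and $F_n(t)<n^{-\delta}$. Then $|G|\le1/2$, and both parts of Lemma 1 apply. Since $c_1=1$ and $p$ is not solvable, $\tilde p(c)$ is a nonzero integer. Also $t^{\ell/2}=(t^J)^{\delta/2}\ge n^{-\delta/2}$. By (3),

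$$|\tilde p(Y)|\ge(2\pi)^2n^{-\delta/2}-O(n^{-D})\ge n^{-\delta/2}.$$

This contradicts $F_n(t)<n^{-\delta}$.

**Proof of (c).** Let $p(z)=0$ with $z\in\mathbb Z^m$. Constants may now depend on $z$. For a large integer $q$, set

$$c_0=0,\quad c_1=1,\quad c_2=q,\quad c_{j+2}=qc_{j+1}+z_j\quad(1\le j\le m).$$

Then $\tilde p(c)=0$, and $c_{j+1}=qc_j+O(1)$ for $0\le j\le m+1$.

Choose $\sigma$ with $\sin\sigma=1000e^{-2\pi}-2\approx-0.13$. Put

$$n=\big\lfloor q^{J-m-2}(2\pi qc_{m+2}+\sigma)\big\rfloor,\qquad U_n=[\,1/q,\ 1/q+4/n\,].$$

Since $c_{m+2}/q^{m+1}\to1$, we have $n/q^J\to2\pi$. In particular, these $n$ form an infinite set.

At $t=1/q$, the choice of $n$ gives

$$\varphi_{m+3}=2\pi qc_{m+2}+\sigma+O(1/q).\tag{4}$$

At this point $\varphi_j=\varphi_{j+1}/q$, so descending induction gives

$$\varphi_j=2\pi c_j+O(1/q)\qquad(0\le j\le m+2).\tag{5}$$

On $U_n$ we have $|d\varphi_j/dt|\le(J+1)nt=O(n/q)$. Hence (4) and (5) hold throughout $U_n$.

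In particular $\varphi_1=2\pi+O(1/q)$ and $(1-t^J)^n=e^{-2\pi}+O(1/q)$ on $U_n$. This proves the last two inequalities in (c).

By (1), (4) and (5), the quantities $t$, $G$ and $1-Z_j$ for $j\le m+2$ are all $O(1/q)$. Their $2K$-th powers are $O(q^{-2JD})=O(n^{-2D})$. Lemma 1(ii) therefore applies, and by (5) its integers are the $c_j$ chosen above. It gives $\tilde p(Y)=O(n^{-D})$. Thus $F_n=O(n^{-2D})$ on $U_n$, which is at most $n^{-D}$ for large $q$. ∎

### D. Proof of Proposition 4

Choose $h$ larger than the degrees of the entries of $\alpha$, $W$ and $W\beta$. Put

$$\hat\alpha=w^h\alpha(t(w)),\qquad\hat W=w^hW(t(w)),\qquad\hat\beta=w^h(W\beta)(t(w)).$$

These are polynomials in $w$ with zero constant term and degree less than $2h$.

Give vehicle $i$ four scalar signals $v_i,a_i,b_i,u_i$ and a vector signal $f_i$. With $w$ denoting a unit delay, impose

$$\begin{aligned}
v_i&=wu_i,\\
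a_i&=wv_{i+1},\\
f_i&=\hat Wf_{i-1}+\hat\beta\,(wv_i-a_{i-1}),\\
b_i&=\hat\alpha^Tf_{i-1},\\
u_i&=w\,(u_{i+1}+\hat\alpha^Tf_i-b_{i+1}).
\end{aligned}\tag{6}$$

Signals with index $0$ or $n+1$ vanish.

**State-space form.** Collect the signals of vehicle $i$ in $X_i$. Then (6) has the form

$$X_i=\sum_{l=1}^{2h}w^l\,(C_l^-X_{i-1}+C_l^0X_i+C_l^+X_{i+1})$$

with rational matrices. Let each vehicle have state $(\xi_i^1,\dots,\xi_i^{2h})$, updated by

$$\xi_i^1(k+1)=\sum_l\big(C_l^-\xi^l_{i-1}+C_l^0\xi^l_i+C_l^+\xi^l_{i+1}\big)(k),\qquad\xi_i^{l+1}(k+1)=\xi_i^l(k).$$

This is a homogeneous platoon. The equation $(I-wA_n)\xi=0$ is equivalent to (6) together with $\xi^l=w^{l-1}X$.

Now let $|w|=1$ and replace the right side $0$ by a coordinate vector. Eliminating the delayed copies gives $\xi^l=w^{l-1}X+O(1)$. It also adds bounded forcing terms to a bounded number of the equations (6). A coordinate of $\xi^1$ produces a unit forcing in the corresponding equation alone.

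**The loop.** Without forcing, $wv_i-a_{i-1}$ vanishes for $i>1$, and $\hat\alpha^Tf_i-b_{i+1}$ vanishes for $i<n$. Therefore

$$f_i=w\hat W^{i-1}\hat\beta\,v_1,\qquad u_i=w^{n-i+1}\hat\alpha^Tf_n .\tag{7}$$

It follows that

$$wu_1=w^{n+2}\,\hat\alpha^T\hat W^{n-1}\hat\beta\,v_1=L_n(w)\,v_1 .$$

This also shows that $L_n$ is a polynomial vanishing at $0$. All signals are determined by $v_1$, and the remaining equation $v_1=wu_1$ reads $(1-L_n)v_1=0$. This proves (a).

For $|w|=1$ we have $\|\hat W\|\le1$, and $\hat\alpha,\hat\beta$ are bounded. Forcing of bounded total size thus changes each formula in (7) by $O(1)$, uniformly in $i$ and $n$. Hence $(1-L_n)v_1=O(1)$, and every signal is $O(1+|v_1|)$. Since $L_n$ is uniformly bounded on the circle, every entry of the resolvent is $O(1/|1-L_n|)$. A unit forcing in the equation for $v_1$ gives $v_1=1/(1-L_n)$. This proves (b). ∎

### E. Proof of Theorem 1

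Apply Proposition 3 with $D=1$ and an integer $E\ge2/\varepsilon$. Compute a rational $\kappa\in(0,1/2]$ such that $\kappa F_n\le1$ on $[0,1]$ for all $n$. Put $\mu=\kappa2^{-n_0-1}$, and apply Proposition 4 to

$$g_n=1-\kappa F_n+\mu\,t^\ell(1-t^J)^n\ \ge 0.\tag{8}$$

The number of states per vehicle depends only on $m,d,\varepsilon$.

**Suppose $p$ is not solvable.** Parts (a) and (b) of Proposition 3 give $\kappa F_n\ge2\mu n^{-\delta}$ for every $n\ge1$. With $y=nt^J$,

$$t^\ell(1-t^J)^n\le n^{-\delta}y^\delta e^{-y}\le n^{-\delta}.$$

Therefore

$$0\le g_n\le1-\mu n^{-\delta}\quad\text{on }[0,1].\tag{9}$$

By the maximum principle, $|L_n|<1$ on the closed unit disc, so $A_n$ is stable. On the circle, each of the $O(n^2)$ entries of the resolvent is $O(n^\delta)$. Proposition 1 gives $\mathcal H_2(A_n)=O(n^{2+2\delta})=O(n^{2+\varepsilon})$.

**Suppose $p$ is solvable.** For the large $n$ in Proposition 3(c),

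$$g_n\ge1-\kappa/n+10^{-3}\mu n^{-\delta}\ge1+cn^{-\delta}\quad\text{on }U_n,\tag{10}$$

where $c>0$ is a constant. The map $\theta\mapsto\sin^2(\theta/2)$ from $[0,\pi]$ onto $[0,1]$ is increasing and $\tfrac12$-Lipschitz. The preimage of $U_n$ is thus an interval of length at least $8/n>2\pi/N$. It contains a point $\theta_n$ with $e^{\mathrm iN\theta_n}=1$. Hence $L_n(e^{\mathrm i\theta_n})$ is real and exceeds one.

Follow the roots of $L_n(w)=\lambda$ as the real number $\lambda$ decreases from $L_n(e^{\mathrm i\theta_n})$ to $1$. On the circle, $L_n(e^{\mathrm i\theta})$ is $e^{\mathrm iN\theta}$ times a real function. At any root on the circle we therefore have

$$\operatorname{Re}\big(wL_n'(w)\big)=N\lambda>0 .$$

Such a root is simple and satisfies $d\log|w|/d\lambda=\operatorname{Re}\big(1/(wL_n'(w))\big)>0$.

As $\lambda$ decreases, roots can thus meet the circle only from outside, and they cross it inward. The root $e^{\mathrm i\theta_n}$ enters the open disc immediately, and no root leaves the open disc. So $L_n(w)=1$ has a root with $0<|w|<1$. Proposition 4(a) gives $\rho(A_n)>1$. ∎

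### F. Proof of Corollary 1

Fix $m,d$ for which solvability is undecidable. Part 1 is immediate from Theorem 1. Stability of a single rational matrix is decidable. A computable bound as in part 2 would therefore decide stability at all lengths.

For part 3, instability at a given length can be verified by a finite computation. If ZFC is consistent, it can prove stability at all lengths only when that statement is true. Suppose it did so for every platoon obtained from an unsolvable $p$. Searching in parallel for such a proof and for a zero of $p$ would then decide solvability. ∎

### G. Proof of Theorem 2

Use Proposition 3 with the given $D$ and with $E\ge2/\varepsilon$. Choose $\kappa$ as above, and apply Proposition 4 to $g_n=1-\kappa F_n$.

Since $0\le g_n\le1-\kappa2^{-n}$ on $[0,1]$, every $A_n$ is stable. On the unit circle,

$$|1-L_n|\ge\kappa\min_{[0,1]}F_n .$$

Proposition 3(a) then gives $\mathcal H_2(A_n)=O(n^{2+4D})$, so the platoon is robust. If $p$ is not solvable, Proposition 3(b) improves this to $O(n^{2+2\delta})$.

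If $p$ is solvable, choose $\theta_n$ as in the proof of Theorem 1. Then

$$0<1-L_n(e^{\mathrm i\theta_n})\le\kappa n^{-D}\le n^{-D}/2 .$$

One entry of the resolvent is at least $2n^D$, and Proposition 1 gives $\mathcal M(A_n)\ge n^D$. ∎

### H. Proof of Corollary 2

Take the platoon from either theorem, with states $\xi_i\in\mathbb R^r$. Adjoin the decoupled chain

$$y_i(k+1)=\tfrac12\big(y_{i-1}(k)+y_i(k)\big),\qquad y_0=0 .$$

Its matrix $Q$ has spectral radius $1/2$ and is substochastic. The associated random walk from $i$ has mean absorption time $2i$. Hence

$$\mathcal H_2(Q)\le\sum_{k\ge0}\mathbf 1^TQ^k\mathbf 1=n(n+1).$$

Use the coordinates of $(y_i,\ \xi_i+y_i\mathbf 1)$ as the positions of $r+1$ consecutive scalar vehicles. On the infinite line, $y\equiv1$, $\xi\equiv0$ is a fixed point. The rows of the new infinite matrix therefore sum to one. Taking its off-diagonal entries as the gains $k_{ij}$ gives the stated form, range and period.

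The change of coordinates is block diagonal with a fixed block. It preserves eigenvalues and changes both energies by bounded factors. For Theorem 2, start with $D+1$ to absorb that factor. ∎

### I. Proof of Theorem 3

Let $\rho(A_n)\le\gamma<1$ for all $n$. For $w=e^{\mathrm i\theta}$, put

$$T_n=I-wA_n,\qquad\Delta_n=|\det T_n|^2,\qquad S_n=\|\operatorname{adj}T_n\|_F^2 .$$

Then $\|T_n^{-1}\|_F^2=S_n/\Delta_n$.

**The denominator.** Expand $\operatorname{trace}A_n^k$ over closed walks on $\{1,\dots,n\}$. A closed sequence of $k$ steps whose range has width $s\le k/2$ can be placed in $\max(n-s,0)$ ways. Hence, for $n\ge k$,

$$\operatorname{trace}A_n^k=n\tau_k+\tau_k',$$

with $\tau_k,\tau_k'$ independent of $n$. We also have $|\operatorname{trace}A_n^k|\le rn\gamma^k$. Letting $n\to\infty$ gives $|\tau_k|\le r\gamma^k$, and taking $n=k$ gives $|\tau_k'|\le2rk\gamma^k$. Treating $n\ge k$ and $n<k$ separately, we obtain

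$$|\operatorname{trace}A_n^k-n\tau_k|\le2rk\gamma^k\qquad\text{for all }n,k\ge1 .$$

Since $\log\Delta_n=-2\operatorname{Re}\sum_kw^k\operatorname{trace}(A_n^k)/k$, it follows that, uniformly in $\theta$,

$$\Delta_n\asymp\Lambda(\theta)^n,\qquad\Lambda(\theta)=\exp\Big(-2\operatorname{Re}\sum_{k\ge1}\tau_kw^k/k\Big).\tag{11}$$

The function $\Lambda$ is positive and continuous.

**Recurrences.** The numbers $\Delta_n$ and $S_n$ are the coefficients of $s^0$ and $s^1$ in

$$\det(sI+T_nT_n^*)=\det\begin{pmatrix}T_n&-sI\\ I&T_n^*\end{pmatrix}.$$

After a simultaneous permutation of rows and columns, the last matrix is block tridiagonal Toeplitz over $\mathbb Q[s,w,w^{-1}]$.

Consider the vector of its minors obtained by deleting equally many rows and columns from the last block. Apply Laplace expansion along the remaining rows of that block, and then along its remaining columns. This expresses the vector at length $n$ as a fixed, computable matrix times the vector at length $n-1$. The signs do not depend on $n$, because increasing $n$ shifts row and column indices equally.

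Reducing modulo $s^2$ and applying Cayley–Hamilton gives computable monic recurrences for $\Delta_n$ and $S_n$ over $\mathbb Q[w,w^{-1}]$. From these, compute the minimal characteristic polynomial of each sequence over $\mathbb Q(w)$. By Gauss's lemma, its coefficients still lie in $\mathbb Q[w,w^{-1}]$.

Let $\Lambda_\Delta(\theta)$ and $\Lambda_S(\theta)$ be the largest moduli of the roots of these two polynomials. Both are continuous in $\theta$. Minimality is certified by a nonzero Hankel determinant, so it survives specialization at all but finitely many $\theta$. Outside this exceptional set,

$$\limsup_n\Delta_n^{1/n}=\Lambda_\Delta(\theta),\qquad\limsup_nS_n^{1/n}=\Lambda_S(\theta).$$

By (11) and continuity, $\Lambda_\Delta=\Lambda$ everywhere.

**The test.** Suppose $\Lambda_S\le\Lambda_\Delta$ everywhere. The companion matrix for $S_n$, divided by $\Lambda(\theta)$, is uniformly bounded and has spectral radius at most one. By Schur triangularization, its powers are bounded by a polynomial in $n$, uniformly in $\theta$. The same then holds for $S_n/\Delta_n$, and Proposition 1 shows that the platoon is robust.

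Otherwise $\Lambda_S>\Lambda_\Delta$ on an open set, and hence at a nonexceptional $\theta$. There $S_n/\Delta_n$ grows exponentially along a subsequence. Proposition 1 gives $S_n/\Delta_n\le4rn\,\mathcal M(A_n)^2$, which yields the second alternative.

The condition $\Lambda_S\le\Lambda_\Delta$ on the unit circle is a first-order statement about two computed polynomials. Tarski's theorem decides it. ∎

### J. Proof of Theorem 4

Use the sequence (8). In column $j$ of the grid, impose the equations (6), with the first one replaced by

$$v_{i,j}=wu_{i,j-1},\qquad u_{i,0}=0 .$$

Realize the delays as in Proposition 4.

Order the signals by column. Within a column, list all $v$, then all $a$, then $f_1,\dots,f_n$, then all $b$, and finally $u_n,\dots,u_1$. Place each delayed copy directly after its predecessor. Every state then depends only on earlier states. The network is acyclic, so $\rho(A_n)=0$.

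Without forcing, (7) gives $v_{1,j+1}=L_n(w)v_{1,j}$. For $|w|=1$, a coordinate forcing adds errors of bounded total size to this recursion.

If $p$ is not solvable, (9) gives $|L_n|\le1$, so all $v_{1,j}$ are $O(1)$. By the forced form of (7), all $f$, $b$ and $u$ are bounded, and then so are all $v$ and $a$. The resolvent has $O(n^4)$ bounded entries, so $\mathcal H_2(A_n)=O(n^4)$.

If $p$ is solvable, note that a unit forcing at $v_{1,1}$ gives $v_{1,n}=L_n(w)^{n-1}$. By (10) and Proposition 1, for infinitely many $n$,

$$\mathcal M(A_n)\ge\tfrac12\,(1+cn^{-\delta})^{n-1}\ge\exp(n^{1-\varepsilon}),$$

since $\delta\le\varepsilon/2$. ∎
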